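# Critical Growth in Karamardian's Theorem for Weakly Continuous Mappings in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when Karamardian's existence theorem survives the replacement of its compact set by a bounded one, for weakly upper semicontinuous mappings with weakly compact convex values on a closed convex cone in a Hilbert space. On a locally compact cone it always does. If the projection onto the cone is not weakly sequentially continuous, it fails even for a bounded Lipschitz perturbation of the identity. On every other cone, for a set contained in the ball of radius $R$ about $0$, it holds for mappings of growth $o(\exp(2\|x\|^2/R^2))$ and can fail for growth $\exp(2\|x\|^2/R^2)$. The critical growth is also found for a class of radii that increase with $\|x\|$.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, not necessarily separable, and $K\subset H$ is a closed convex cone with vertex $0$. We write $K^*$ for its dual cone, $P$ for the metric projection onto $K$, and $K_\rho=\{x\in K:\|x\|\le\rho\}$. For a point-to-set mapping $F$ from $K$ into $H$, the *generalized complementarity problem* asks for $x\in K$ and $y\in F(x)$ with

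$$y\in K^*,\qquad \langle x,y\rangle=0. \tag{1}$$

Extending a theorem of Karamardian [9], Yao [16] proved that (1) is solvable if $F$ is upper semicontinuous with compact convex values and there is a nonempty compact $D\subset K$ such that every $x\in K\setminus D$ admits a $z\in D$ with

$$\langle x-z,y\rangle>0\qquad\text{for all }y\in F(x). \tag{2}$$

Compactness there refers to the norm, so $D$ cannot be a set $K_R$ unless $K$ is locally compact. The natural question is what happens in the weak topology, where bounded sets become available.

Existence theorems involving bounded sets usually assume some monotonicity or compactness of $F$: pseudomonotonicity in the sense of Brezis [2] or of Karamardian [4], conditions such as $(S)_+$ [3, 7], or complete continuity of an associated mapping [12]. For weakly continuous mappings, the classical positive result is the acute angle principle of Altman [1] and Shinbrot [15], which corresponds to $K=H$ and $z=0$. On the negative side, variational inequalities on bounded convex sets can be unsolvable even for affine mappings [5, 6]; see also [13].

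We call $F$ *admissible* if its values are nonempty and convex, it is bounded on bounded sets, and its graph is weakly sequentially closed. Equivalently, it has nonempty weakly compact convex values and is upper semicontinuous on each $K_\rho$ for the weak topologies. A single-valued mapping is admissible exactly when it is weakly sequentially continuous. We measure growth by

$$M_F(\rho)=\sup\{\|y\|: x\in K,\ \|x\|=\rho,\ y\in F(x)\},\qquad \sup\emptyset=0 .$$

We also allow the size of $z$ in (2) to depend on $x$. A *gauge* is a concave $C^1$ function $r:[0,\infty)\to(0,\infty)$ with $0\le r'<1$. The corresponding version of Karamardian's condition is:

$(C_r)$ There is $\rho_0$ such that, for every $x\in K$ with $\|x\|\ge\rho_0$, inequality (2) holds for some $z\in K$ with $\|z\|^2\le r(\|x\|^2)$.

The original condition with $D\subset K_R$ implies $(C_r)$ for $r\equiv R^2$. Put

$$\Gamma(s)=\exp\int_0^s\frac{\bigl(1+\sqrt{1-r'(t)}\bigr)^2}{2r(t)}\,dt. \tag{3}$$

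Our purpose is to show that, for admissible mappings satisfying $(C_r)$, there are exactly three kinds of cones (Theorem 2.9).

- If $K$ is locally compact, (1) is always solvable.
- If $K$ is not locally compact and $P$ is weakly sequentially continuous, (1) is solvable when $M_F(\rho)=o(\Gamma(\rho^2))$. It can be unsolvable when $M_F(\rho)\le\Gamma(\rho^2)$.
- If $P$ is not weakly sequentially continuous, a bounded Lipschitz perturbation of the identity can lack even approximate solutions.

The threshold in the second case does not depend on the cone. It is $\exp(2\rho^2/R^2)$ for $r\equiv R^2$, and of the order of a power of $\rho$ for nonconstant affine $r$.

## 2. The Main Result

Fix a gauge $r$. Write $d(v)=\operatorname{dist}(v,K)$ and $Nv=v-Pv$. We use the following standard facts (see [17]). The function $d$ is sublinear, and $P$ is nonexpansive and positively homogeneous. One has $p=Pv$ if and only if $p\in K$, $p-v\in K^*$ and $\langle p,p-v\rangle=0$. Consequently, for $u,v\in H$,

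$$\langle Nv,u\rangle\le\|Nv\|\,d(u),\qquad \langle Nv,v\rangle=\|Nv\|^2=d(v)^2,\qquad \langle Pv,v\rangle=\|Pv\|^2. \tag{4}$$

For $x\in K$, condition (1) is equivalent to $x=P(x-y)$. It is also equivalent to $\langle x-z,y\rangle\le0$ for all $z\in K$.

Two observations about an admissible $F$ will be needed. First, its graph over $K_\rho$ is weakly compact by the Eberlein–Šmulian theorem. Hence every set

$$\{x\in K_\rho:\langle h,y\rangle<c\ \text{ for all }y\in F(x)\}\qquad(h\in H,\ c\in\mathbb R) \tag{5}$$

is weakly open in $K_\rho$.

Second, if (1) has no solution at a point $x\in K$, there is $h_x$ with

$$\|h_x\|\le1,\qquad x+h_x\in K,\qquad \max_{y\in F(x)}\langle h_x,y\rangle<0. \tag{6}$$

Indeed, the weakly compact convex set $F(x)$ misses $K^*\cap x^\perp$, which is the dual of the convex cone $T=\{k-\tau x:k\in K,\ \tau\ge0\}$. Strict separation gives a vector in $\overline T$ satisfying the last inequality in (6). Since $F(x)$ is bounded, this vector may be taken in $T$. A small positive multiple of it satisfies (6).

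We begin by describing weak continuity of $P$ geometrically.

**Lemma 2.1.** *The projection $P$ is weakly sequentially continuous if and only if $d(x_n-x)\to0$ whenever $x_n\in K$ and $x_n\rightharpoonup x$.*

**Proof.** Suppose $P$ is weakly sequentially continuous, and put $u_n=x_n-x$. Then $Nu_n\rightharpoonup0$, so
$$d(u_n)^2=\langle Nu_n,x_n-x\rangle\le-\langle Nu_n,x\rangle\to0 .$$

Conversely, assume the stated condition and let $v_n\rightharpoonup v$. Take any subsequence along which $Pv_n\rightharpoonup x$. Then $x\in K$ and $x-v\in K^*$. By (4),
$$0\le\langle x-v,x\rangle=\lim\langle Nv_n,Pv_n-x\rangle\le\limsup\|Nv_n\|\,d(Pv_n-x)=0 .$$
Thus $x=Pv$, and so $Pv_n\rightharpoonup Pv$. ∎

The next four lemmas lead to the existence statements.

**Lemma 2.2.** *Let $F$ be admissible and satisfy $(C_r)$, and suppose that (1) has no solution. Then there are $\rho_1>0$ and a norm continuous mapping $z:K\to K$ such that*

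$$\langle x-z(x),y\rangle>0\qquad\text{for all }x\in K,\ y\in F(x). \tag{7}$$

*Moreover, $\|z(x)\|^2\le\max\{\rho_1^2,r(\|x\|^2)\}$ for all $x\in K$, and $\|z(x)\|^2\le r(\|x\|^2)$ when $\|x\|\ge\rho_1$.*

**Proof.** We may assume $\rho_0>0$. Let $a\in K$. If $\|a\|\ge\rho_0$, take $z_a$ from $(C_r)$. After multiplying it by a number slightly less than $1$, we have $\|z_a\|^2<r(\|a\|^2)$ and (2) still holds. If $\|a\|<\rho_0$, take $z_a=a+h_a$ with $h_a$ as in (6). In both cases $\min_{y\in F(a)}\langle a-z_a,y\rangle>0$.

By (5) and the local boundedness of $F$, there is a relatively open ball $U_a\subset K$ about $a$, of radius at most $1$, such that $\langle x-z_a,y\rangle>0$ for $x\in U_a$ and $y\in F(x)$. When $\|a\|\ge\rho_0$, we also require $\|z_a\|^2\le r(\|x\|^2)$ on $U_a$. Take a locally finite partition of unity $(\psi_a)$ subordinate to this cover. Then $z(x)=\sum_a\psi_a(x)z_a$ and $\rho_1=\rho_0+1$ have the required properties. ∎

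The following is a version for cones of the acute angle principle of [1, 15].

**Lemma 2.3.** *Let $H$ be separable, $P$ weakly sequentially continuous, $F$ admissible, and $\rho>0$. Suppose that $\langle x,y\rangle\ge0$ whenever $x\in K$, $\|x\|=\rho$ and $y\in F(x)$. Then (1) has a solution with $x\in K_\rho$.*

**Proof.** Suppose not, and let $L>0$ be a bound for $F$ on $K_\rho$. For $x\in K_\rho$, choose $h_x$ as in (6) and $\delta_x>0$ with $\langle h_x,y\rangle<-\delta_x$ on $F(x)$. In the weak topology, $K_\rho$ is compact and metrizable. By (5) and Lemma 2.1, $x$ has a weak neighborhood in $K_\rho$ whose points $v$ satisfy
$$\langle h_x,y\rangle<-\delta_x\quad(y\in F(v)),\qquad d(v+h_x)\le d(v-x)\le\frac{\delta_x}{2L}.$$
Combine the vectors $h_x$ and the numbers $\delta_x$ by one finite weakly continuous partition of unity. Since $d$ is convex, we obtain a continuous mapping $h$ with bounded finite-dimensional range, and a function $\delta\ge\delta_0>0$, such that

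$$\langle h(v),y\rangle\le-\delta(v)\quad(y\in F(v)),\qquad d(v+h(v))\le\frac{\delta(v)}{2L} \tag{8}$$

for all $v\in K_\rho$.

Fix $t>2L\rho/\delta_0$. Compose $v\mapsto P(th(v))$ with the radial retraction onto the ball of radius $\rho$. The result is a continuous self-mapping of $K_\rho$ with relatively compact range, so it has a fixed point $x$ by Schauder's theorem. Thus $x=P(\tau h(x))$, where $0<\tau\le t$, and $\tau=t$ unless $\|x\|=\rho$.

Put $\nu=N(\tau h(x))=\tau h(x)-x$. Since $\langle\nu,x\rangle=0$, (4) and (8) give
$$\|\nu\|^2=\tau\langle\nu,x+h(x)\rangle\le\|\nu\|\,\frac{\tau\delta(x)}{2L}.$$
Hence, for $y\in F(x)$,
$$\langle x,y\rangle=\tau\langle h(x),y\rangle-\langle\nu,y\rangle\le-\tau\delta_0/2<0 .$$
The hypothesis excludes $\|x\|=\rho$. Therefore $\tau=t$ and $\langle x,y\rangle<-L\rho$, which is impossible. ∎

The function $\Gamma$ enters through two integral identities.

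**Lemma 2.4.** *Let $w=\sqrt{1-r'}$ and $g=(1+w)\Gamma/\sqrt r$. Then $g$ is continuous and nondecreasing, $\Gamma/\sqrt r\le g\le2\Gamma/\sqrt r$, and*

$$\int_0^s g^2=\Gamma(s)^2-1,\qquad \int_0^s g=\sqrt{r(s)}\,\Gamma(s)-\sqrt{r(0)}. \tag{9}$$

**Proof.** We have $r'=1-w^2$ and $\Gamma'/\Gamma=(1+w)^2/(2r)$. Therefore
$$(\Gamma^2)'=g^2,\qquad(\sqrt r\,\Gamma)'=\frac{(1-w^2)+(1+w)^2}{2\sqrt r}\,\Gamma=g,\qquad\Bigl(\log\frac{\Gamma}{\sqrt r}\Bigr)'=\frac{w(1+w)}{r}>0 .$$
Finally, $0<w\le1$, and $w$ is nondecreasing because $r$ is concave. ∎

As in a Phragmén–Lindelöf argument, we shall perturb $F$ by a small multiple of a comparison mapping of critical growth. A radial mapping $\gamma(\|x\|)x$ with nonconstant $\gamma$ will not do, because in infinite dimensions it is not weakly continuous. Instead, we weight each coordinate according to the part of the norm accumulated up to that coordinate.

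**Lemma 2.5.** *If $H$ is separable, there are a weakly sequentially continuous mapping $G:H\to H$ and a number $\rho_2$ such that*

$$\langle x,G(x)\rangle\ge\sqrt{r(\|x\|^2)}\ \max\{\|G(x)\|,\ \Gamma(\|x\|^2)\}\qquad\text{for }\|x\|\ge\rho_2. \tag{10}$$

**Proof.** Let $(f_n)_{n\ge1}$ be an orthonormal basis, finite or infinite. Put $a_n=\langle x,f_n\rangle$, $s_0=0$, $s_n=a_1^2+\dots+a_n^2$ and $s=\|x\|^2$. Define
$$G(x)=\sum_n\gamma_na_nf_n,\qquad\gamma_n=\int_0^1\bigl(g(s_{n-1}+ta_n^2)+1\bigr)\,dt .$$
A change of variables and the Cauchy–Schwarz inequality give
$$\langle x,G(x)\rangle=\int_0^s(g+1),\qquad\|G(x)\|^2\le\int_0^s(g+1)^2 .$$
Thus $G$ is bounded on bounded sets. Each of its coordinates is a continuous function of finitely many $a_k$, so $G$ is weakly sequentially continuous.

Write $R=\sqrt{r(s)}$, $R_0=\sqrt{r(0)}$ and $\Gamma=\Gamma(s)$. By (9),
$$\langle x,G(x)\rangle=R\Gamma+s-R_0,\qquad \|G(x)\|^2\le\Gamma^2+2R\Gamma+s .$$
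The first quantity is at least $R\Gamma$ when $s\ge R_0$. Furthermore,
$$\langle x,G(x)\rangle^2-R^2\|G(x)\|^2\ge2R\Gamma\bigl[s-R_0-r(s)\bigr]+\bigl[(s-R_0)^2-s\,r(s)\bigr].$$
Both brackets are positive for large $s$, because $r(s)\le r(0)+r'(0)s$ and $r'(0)<1$. ∎

The same weight $g$ produces an extremal example. It is a weighted nonlinear variant of the shift used by Kakutani [8] to construct a mapping without fixed points.

**Lemma 2.6.** *Suppose that $K$ is not locally compact and $P$ is weakly sequentially continuous. Then there is a norm continuous and weakly sequentially continuous mapping $\Phi:H\to H$ such that, for every $x\in H$,*

$$\|\Phi(x)\|\le\Gamma(\|x\|^2),\qquad\langle x,\Phi(x)\rangle<\sqrt{r(\|x\|^2)}\ \|P\Phi(x)\|. \tag{11}$$

**Proof.** Since $K_1$ is not compact, it contains a sequence $x_k\rightharpoonup\bar x$ with $\inf_k\|x_k-\bar x\|>0$. The unit vectors $u_k=(x_k-\bar x)/\|x_k-\bar x\|$ tend weakly to $0$, and $d(u_k)\to0$ by Lemma 2.1. Orthonormalizing $u_k$ against a fixed finite set changes it by a vector whose norm tends to $0$. We can therefore choose inductively an orthonormal sequence $(f_n)_{n\ge1}$ with

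$$\sum_{n\ge1}2\sqrt n\ d(f_n)<1. \tag{12}$$

For $x\in H$, put $a_n=\langle x,f_n\rangle$, $s_0=0$, $s_n=a_1^2+\dots+a_n^2$ and $s=\lim s_n\le\|x\|^2$. Define
$$\Phi(x)=\sum_{n\ge1}\varphi_nf_n,\qquad\varphi_1=1,\qquad\varphi_{n+1}=\Bigl(\int_{s_{n-1}}^{s_n}g^2\Bigr)^{1/2}\quad(n\ge1).$$
By (9), $\|\Phi(x)\|=\Gamma(s)$, which gives the first inequality in (11). Weak sequential continuity follows as in Lemma 2.5. Since $x\mapsto\|\Phi(x)\|$ is norm continuous, so is $\Phi$.

Write $R=\sqrt{r(s)}$ and $\Gamma=\Gamma(s)$, and set
$$I_{-1}=0,\qquad I_0=\sqrt{r(0)},\qquad I_n=\int_{s_{n-1}}^{s_n}g\quad(n\ge1).$$
By (9), $\sum_{n\ge0}I_n=R\Gamma$. Since $g$ is nondecreasing and $g(0)I_0\ge1$,

$$\varphi_n^2\le g(s_{n-1})I_{n-1},\qquad g(s_{n-1})a_n^2\le I_n\qquad(n\ge1). \tag{13}$$

It follows that

$$\langle x,\Phi(x)\rangle\le\sum_{n\ge1}\sqrt{I_{n-1}I_n}=R\Gamma-\Delta,\qquad\text{where }\ \Delta=\frac12\sum_{n\ge0}\bigl(\sqrt{I_n}-\sqrt{I_{n-1}}\bigr)^2>0. \tag{14}$$

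The gain $\Delta$ compensates for the fact that the $f_n$ need not lie in $K$. Writing $\sqrt{I_{n-1}}$ as a telescoping sum of $n$ terms, we get $I_{n-1}\le2n\Delta$ from the Cauchy–Schwarz inequality. Since $g(s_{n-1})\le g(s)\le2\Gamma/R$, (13) gives $\varphi_n^2\le4n\Gamma\Delta/R$. Hence, by (12),
$$d(\Phi(x))\le\sum_n\varphi_n\,d(f_n)<\sqrt{\Gamma\Delta/R}.$$
As $\|P\Phi(x)\|\le\Gamma$, we obtain
$$\|P\Phi(x)\|\ge\frac{\|P\Phi(x)\|^2}{\Gamma}=\Gamma-\frac{d(\Phi(x))^2}{\Gamma}>\Gamma-\frac\Delta R .$$
Together with (14) and $R^2\le r(\|x\|^2)$, this proves (11). ∎

The last two lemmas treat the remaining cones. The idea of moving a fixed point off to infinity along a polygonal path goes back to Klee [10], and for Lipschitz mappings to Lin and Sternfeld [11]. Here the mapping must also be weakly continuous.

**Lemma 2.7.** *Suppose that $P$ is not weakly sequentially continuous. Then there are a vector $e\ne0$ and a weakly null sequence $(u_n)_{n\ge0}$ in the unit ball of $H$ such that, with $\eta=1/(20\|e\|^2)$:*

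*(i) $\langle Pw,e\rangle\ge5$ for every $w$ on a segment $[u_m,u_n]$;*

*(ii) $|\langle Pw,u_j\rangle|\le\eta$ whenever $w=\sum_{i\in I}a_iu_i$, where $|I|\le3$, $a_i\ge0$, $\sum a_i\le1$ and $j\notin I$.*

**Proof.** By Lemma 2.1 and scaling, there are $x\in K$, $\delta>0$ and $u_n\rightharpoonup0$ with $\|u_n\|\le1$, $x+u_n\in K$ and $d(u_n)\ge\delta$. Put $v_n=Nu_n/d(u_n)$. By (4), $\langle v_n,u_n\rangle\ge\delta$ and $\langle v_n,u\rangle\le d(u)$ for all $u$.

After passing to a subsequence, we have $v_n\rightharpoonup v$, $|\langle v,u_n\rangle|\le\delta/8$ and $|\langle x,u_n\rangle|\le\delta^2/32$. Choosing the terms of a further subsequence one at a time, we can also arrange that
$$|\langle v_m,u_n\rangle|\le\delta/4\quad(m\ne n),\qquad\sum_{m,n:\ m\ne n}|\langle u_m,u_n\rangle|\le1 .$$

Let $w=(1-\theta)u_m+\theta u_n$, where we may assume $0\le\theta\le1/2$. Then $d(w)\ge\langle v_m,w\rangle\ge\delta/4$. Since $x+w\in K$, (4) gives $\langle Nw,x\rangle\le-d(w)^2$. Therefore
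$$\langle Pw,x\rangle=\langle w,x\rangle-\langle Nw,x\rangle\ge\delta^2/32 .$$
So (i) holds with $e=160x/\delta^2$, and it is inherited by subsequences.

The Gram matrix of $(u_n)$ has norm at most $2$, so $\sum_n\langle q,u_n\rangle^2\le2\|q\|^2$ for all $q\in H$. Thus, if $\|q\|\le1$, at most $8/\eta^2$ indices $n$ satisfy $|\langle q,u_n\rangle|>\eta/2$.

Let $\mathcal N$ be a finite $\eta/2$-net, for the $\ell^1$ norm, in $\{a\in\mathbb R^3_+:a_1+a_2+a_3\le1\}$. For $1\le k\le4$ and $a\in\mathcal N$, say that a set of four indices has *type* $(k,a)$ if
$$|\langle P(a_1u_{i_1}+a_2u_{i_2}+a_3u_{i_3}),u_j\rangle|>\eta/2,$$
where $j$ is its $k$th smallest element and $i_1<i_2<i_3$ are the others. By Ramsey's theorem, there is an infinite set $J$ all of whose four-element subsets have the same set of types.

Suppose $(k,a)$ is one of these types. We can fix $i_1<i_2<i_3$ in $J$ so that more than $8/\eta^2$ elements $j\in J$ can occupy position $k$. This contradicts the bound above. Hence no type occurs. Since $P$ is nonexpansive, the subsequence indexed by $J$ satisfies (ii). ∎

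**Lemma 2.8.** *If $P$ is not weakly sequentially continuous, there is a Lipschitz, weakly sequentially continuous mapping $W:H\to H$ such that $\|W(v)\|\le1$ for all $v$ and*
$$\inf_{v\in H}\|v-PW(v)\|>0 .$$

**Proof.** Take $e$, $(u_n)$ and $\eta$ from Lemma 2.7. Let $u(t)$ be the path with $u(t)=u_0$ for $t\le0$ and $u(n)=u_n$ for $n\ge0$, affine between consecutive integers. Let $\chi(t)=\min\{1,\max\{0,t\}\}$. For $v\in H$ and $i\ge0$, put
$$\alpha_i=\chi\Bigl(\frac{\langle v,u_i\rangle}{\eta}-2\Bigr),\qquad\beta_i=\chi\Bigl(\frac{\langle v,u_i\rangle}{\eta}-3\Bigr),\qquad p_i=\Bigl(\beta_i-\max_{0\le j\le i-2}\alpha_j\Bigr)^+,$$
where an empty maximum is $0$. If $p_i>0$, then $\alpha_i=1$, and so $p_k=0$ for $k\ge i+2$. Thus $p=p(v)$ is supported on at most two consecutive indices.

Let $A=\max_ip_i$. If $p\neq0$, let $\tau=\sum ip_i/\sum p_i$; the support of $p$ is then $\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$. For $|\theta|\le1$, define $V(v,\theta)=A\,u(\tau+\theta)$, with $V(v,\theta)=0$ if $p=0$. Finally, with $\sigma=\langle v,e\rangle$, define

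$$W(v)=\begin{cases}u_0,&\sigma\le1,\\ (2-\sigma)u_0+(\sigma-1)V(v,-1),&1\le\sigma\le2,\\ V(v,2\sigma-5),&2\le\sigma\le3,\\ (4-\sigma)V(v,1),&3\le\sigma\le4,\\ 0,&\sigma\ge4.\end{cases} \tag{15}$$

Clearly $\|W(v)\|\le1$. For the continuity assertions, it suffices to prove them for $V$ as a function of $(v,\theta)$.

*Lipschitz continuity.* The mapping $v\mapsto p(v)$ is Lipschitz into $\ell^\infty$. On the quadrant of nonnegative sequences supported in $\{i,i+1\}$, the mapping $p\mapsto A\,u(\tau+\theta)$ is positively homogeneous. It is bounded and Lipschitz on the segment $p_i+p_{i+1}=1$, uniformly in $i$ and $\theta$. Hence it is uniformly Lipschitz on these quadrants.

If $p$ and $q$ belong to different quadrants, their coordinatewise minimum shares a quadrant with each and lies within $\|p-q\|_\infty$ of both. Thus $V$ is Lipschitz in $v$, uniformly in $\theta$. It is also $2$-Lipschitz in $\theta$.

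*Weak continuity.* Let $v_k\rightharpoonup v$ and $\theta_k\to\theta$. Then $p(v_k)\to p(v)$ coordinatewise. Every subsequence has a further subsequence along which the supports of $p(v_k)$ either stay in a finite set or move off to infinity. In the first case, $V(v_k,\theta_k)\to V(v,\theta)$ in norm. In the second, $p(v)=0$ and $V(v_k,\theta_k)\rightharpoonup0=V(v,\theta)$.

*The lower bound.* Suppose that $w=W(v)$ satisfies $\|v-Pw\|\le\min\{\eta,1/(2\|e\|)\}$. Then $|\sigma-\langle Pw,e\rangle|\le1/2$. If $w$ lay on the path $u(\cdot)$, then (i) would give $\sigma>4$. This would force $w=0$, contrary to (i). So $w$ is not on the path, and in particular $\sigma>1$. It follows that $\|Pw\|>1/(2\|e\|)$, whence $w\ne0$ and $\sigma<4$.

Formula (15) expresses $w$ as $\sum_{i\in I}a_iu_i$ with $|I|\le3$, $a_i>0$ and $\sum a_i\le1$. By (4),
$$\sum_{i\in I}a_i\langle Pw,u_i\rangle=\|Pw\|^2>5\eta .$$
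So some $i\in I$ has $\langle v,u_i\rangle\ge4\eta$, that is, $\beta_i=1$. For $j\notin I$, (ii) gives $\langle v,u_j\rangle\le2\eta$, so $\alpha_j=\beta_j=0$. Therefore

$$\operatorname{supp}p\subset I,\qquad\text{and}\qquad A=1\ \text{ if }I\subset\{n,n+1\}\text{ for some }n. \tag{16}$$

Three cases remain.

If $2\le\sigma\le3$, then $I$ lies in a pair of consecutive indices. So $A=1$ and $w$ is on the path, a contradiction.

If $3<\sigma<4$, then $p\ne0$ because $w\neq0$, and all elements of $I$ exceed $\lfloor\tau\rfloor\in\operatorname{supp}p$. This contradicts (16).

Let $1<\sigma<2$. If $p\ne0$ and $\tau>0$, all elements of $I$ are less than $\lceil\tau\rceil\in\operatorname{supp}p$, again contradicting (16). Otherwise $V(v,-1)=Au_0$ and $I=\{0\}$. Then $A=1$, and $w=u_0$ is on the path, a contradiction. ∎

We can now classify all cones. By Lemma 2.1, the projection onto a locally compact cone is weakly sequentially continuous, so exactly one of the three cases below occurs.

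**Theorem 2.9.** *Let $K$ be a closed convex cone in a real Hilbert space, let $r$ be a gauge, and let $\Gamma$ be given by (3).*

*(a) If $K$ is locally compact, then (1) is solvable for every admissible $F$ satisfying $(C_r)$.*

*(b) Suppose that $K$ is not locally compact and $P$ is weakly sequentially continuous. Then (1) is solvable for every admissible $F$ satisfying $(C_r)$ and*

$$\liminf_{\rho\to\infty}\frac{M_F(\rho)}{\Gamma(\rho^2)}=0. \tag{17}$$

*On the other hand, there is a single-valued, norm continuous, admissible $F$ that satisfies $(C_r)$ and $\|F(x)\|\le\Gamma(\|x\|^2)$ on $K$, and for which (1) has no solution.*

*(c) If $P$ is not weakly sequentially continuous, there is a single-valued, Lipschitz, admissible $F$ with $\|F(x)-x\|\le1$ on $K$ and*
$$\inf_{x\in K}\|x-P(x-F(x))\|>0 .$$
*This $F$ satisfies (17), and it satisfies $(C_r)$ with $z=0$, but (1) has no solution.*

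**Proof.** (a) Suppose there is no solution, and take $z(\cdot)$ and $\rho_1$ from Lemma 2.2. Choose $\rho\ge\rho_1$ with $r(\rho^2)\le\rho^2$. Then $z(\cdot)$ maps the compact convex set $K_\rho$ into itself. By Schauder's theorem it has a fixed point, contrary to (7).

(b) Suppose that $F$ satisfies the hypotheses and (1) has no solution. Take $z(\cdot)$ and $\rho_1$ from Lemma 2.2.

We first reduce to a separable space. Let $E_0=\{0\}$, and let $E_{j+1}$ be the closed span of $E_j\cup P(E_j)\cup z(P(E_j))$. The closure $E$ of $\bigcup_jE_j$ is separable. By continuity, $P(E)\subset E$ and $z(K\cap E)\subset E$. The projection of $E$ onto $K\cap E$ is thus $P|_E$, which is weakly sequentially continuous.

Let $Q$ be the orthogonal projection onto $E$. The mapping $QF$ is admissible on $K\cap E$ and satisfies (17). It also satisfies (7), because $x-z(x)\in E$ for $x\in K\cap E$. We may therefore assume that $H$ is separable.

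Take $G$ and $\rho_2$ from Lemma 2.5, and put $\rho_*=\max\{\rho_1,\rho_2\}$. By (17), there are $t_k\ge\rho_*$ with $\varepsilon_k=M_F(t_k)/\Gamma(t_k^2)\to0$. If $x\in K$, $\|x\|=t_k$ and $y\in F(x)$, then (7) and (10) give
$$\langle x,y\rangle>\langle z(x),y\rangle\ge-\sqrt{r(t_k^2)}\,M_F(t_k)\ge-\varepsilon_k\langle x,G(x)\rangle .$$
Lemma 2.3 therefore applies to the admissible mapping $F+\varepsilon_kG$. It yields $x_k\in K$ and $y_k\in F(x_k)$ with

$$x_k=P\bigl(x_k-y_k-\varepsilon_kG(x_k)\bigr). \tag{18}$$

In particular, $\langle x_k-z(x_k),\,y_k+\varepsilon_kG(x_k)\rangle\le0$. If $\|x_k\|\ge\rho_*$, then (10) gives $\langle x_k-z(x_k),G(x_k)\rangle\ge0$, and we obtain a contradiction with (7). Hence $\|x_k\|<\rho_*$ for every $k$.

Along a subsequence, $x_k\rightharpoonup x$ and $y_k\rightharpoonup y\in F(x)$, while $\varepsilon_kG(x_k)\to0$. Taking weak limits in (18) gives $x=P(x-y)$. Thus $\langle x-z(x),y\rangle\le0$, contrary to (7). This proves the existence statement.

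For the example, let $F=-\Phi|_K$ with $\Phi$ from Lemma 2.6. Given $x\in K$, put
$$z=\sqrt{r(\|x\|^2)}\ \frac{P\Phi(x)}{\|P\Phi(x)\|},$$
with $z=0$ if $P\Phi(x)=0$. Then $z\in K$, and by (4) and (11),
$$\langle x-z,F(x)\rangle=\sqrt{r(\|x\|^2)}\,\|P\Phi(x)\|-\langle x,\Phi(x)\rangle>0 .$$
This holds at every $x\in K$. So $F$ satisfies $(C_r)$, and (1) has no solution.

(c) Let $F(x)=x-W(x)$ with $W$ from Lemma 2.8. Then $x-P(x-F(x))=x-PW(x)$, which is bounded away from $0$. Also $\langle x,F(x)\rangle>0$ for $\|x\|>1$.

Since $r(t)\le r(0)+t$ and $r'(t)\le r'(0)<1$, formula (3) gives $\Gamma(s)\ge(1+s/r(0))^{b}$ for some $b>1/2$. As $M_F(\rho)\le\rho+1$, condition (17) holds. ∎

Taking $r\equiv R^2$, for which $\Gamma(s)=\exp(2s/R^2)$, we obtain the form of Karamardian's theorem for bounded sets.

**Corollary 2.10.** *Let $P$ be weakly sequentially continuous, let $F$ be admissible, and let $D\subset K_R$ with $R>0$. Suppose that every $x\in K\setminus D$ admits a $z\in D$ satisfying (2), and that*
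$$\liminf_{\rho\to\infty}\ e^{-2\rho^2/R^2}M_F(\rho)=0 .$$
*Then (1) is solvable. If $K$ is not locally compact and $D=K_R$, the growth condition cannot be replaced by $M_F(\rho)\le e^{2\rho^2/R^2}$.*

For $K=H$, problem (1) asks for a zero of $F$. An affine gauge then extends the acute angle principle to obtuse angles.

**Corollary 2.11.** *Let $0<\theta<\pi/2$ and $\alpha=(1+\sin\theta)/(1-\sin\theta)$. Let $F:H\to H$ be weakly sequentially continuous, and suppose that*
$$\langle x,F(x)\rangle\ge-\cos\theta\ \|x\|\,\|F(x)\|$$
*for all $x$ of sufficiently large norm. If $\liminf_{\rho\to\infty}\rho^{-\alpha}M_F(\rho)=0$, then $F$ has a zero. If $H$ is infinite-dimensional, no larger exponent can replace $\alpha$.*

**Proof.** For $r(s)=(1+s)\cos^2\theta$, formula (3) gives $\Gamma(s)=(1+s)^{\alpha/2}$. If $F$ had no zero, then $z=-\sqrt{r(\|x\|^2)}\,F(x)/\|F(x)\|$ would verify $(C_r)$, and Theorem 2.9 would provide a zero.

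Given $\beta>\alpha$, choose $\theta'\in(\theta,\pi/2)$ whose exponent $\alpha'$ is less than $\beta$. The example in Theorem 2.9(b) for the gauge $(1+s)\cos^2\theta'$ has no zero and has $M_F(\rho)=O(\rho^{\alpha'})$. It satisfies
$$\langle x,F(x)\rangle>-\cos\theta'\,\sqrt{1+\|x\|^2}\ \|F(x)\|,$$
which implies the angle condition for $\theta$ when $\|x\|$ is large. ∎

Familiar cones are easy to place in this classification. Case (b) includes infinite-dimensional closed subspaces, $\ell^2_+$, and every infinite Hilbert sum of nonzero finite-dimensional closed convex cones. It also includes the cone of nonnegative functions in $H^m(\Omega)$, for a bounded Lipschitz domain $\Omega\subset\mathbb R^n$ with $2m>n$. There a weakly null sequence converges uniformly to $0$, so Lemma 2.1 applies after adding small constants.

Case (c) includes the cone of nonnegative functions in $L^2(0,1)$, as the sequence $1+\sin2\pi nt$ shows. It also includes the Lorentz cone $\{(t,u)\in\mathbb R\times\ell^2:\|u\|\le t\}$, as one sees from $(1,f_n)$ with $(f_n)$ orthonormal.

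Part (a) of Theorem 2.9 is essentially the classical compact case treated by Karamardian [9], Saigal [14] and Yao [16]. To our knowledge, the critical growth in part (b) and the converse in part (c) are new. They complement the theorem of [16] rather than contain it, since that theorem assumes norm continuity and norm compactness. The closest earlier converse is that of Ernst and Théra [5], who characterized the linear operators whose variational inequalities are solvable on all bounded closed convex sets. Theorem 2.9 instead fixes the cone and lets the mapping vary.

## References

1. M. Altman, A fixed point theorem in Hilbert space, *Bull. Acad. Polon. Sci. Cl. III* **5** (1957), 19-22.

2. H. Brezis, Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Ann. Inst. Fourier* **18** (1968), 115-175.

3. A. Carbone and P. P. Zabreiko, Some remarks on complementarity problems in a Hilbert space, *Z. Anal. Anwendungen* **21** (2002), 1005-1014.

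4. R. W. Cottle and J.-C. Yao, Pseudo-monotone complementarity problems in Hilbert space, *J. Optim. Theory Appl.* **75** (1992), 281-295.

5. E. Ernst and M. Théra, A converse to the Lions-Stampacchia theorem, *ESAIM Control Optim. Calc. Var.* **15** (2009), 810-817.

6. M. Frasca and A. Villani, A property of infinite-dimensional Hilbert spaces, *J. Math. Anal. Appl.* **139** (1989), 352-361.

7. J.-S. Guo and J.-C. Yao, Variational inequalities with nonmonotone operators, *J. Optim. Theory Appl.* **80** (1994), 63-74.

8. S. Kakutani, Topological properties of the unit sphere of a Hilbert space, *Proc. Imp. Acad. Tokyo* **19** (1943), 269-271.

9. S. Karamardian, Generalized complementarity problem, *J. Optim. Theory Appl.* **8** (1971), 161-168.

10. V. L. Klee, Some topological properties of convex sets, *Trans. Amer. Math. Soc.* **78** (1955), 30-45.

11. P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* **93** (1985), 633-639.

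12. S. Z. Németh, Characterizations of subdual cones via scalar monotonicity and applications to complementarity problems, arXiv:2608.21005 (2026).

13. B. Ricceri, A survey of certain problems in analysis and their status, *Libertas Math. (N.S.)* **33** (2013), 125-134.

14. R. Saigal, Extension of the generalized complementarity problem, *Math. Oper. Res.* **1** (1976), 260-266.

15. M. Shinbrot, A fixed point theorem, and some applications, *Arch. Rational Mech. Anal.* **17** (1964), 255-271.

16. J.-C. Yao, *A Generalized Complementarity Problem in Hilbert Space*, Technical Report SOL 90-5, Department of Operations Research, Stanford University, 1990.

17. E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in *Contributions to Nonlinear Functional Analysis*, Academic Press, New York, 1971, 237-424.
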